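# Posterior Limits and Singular Fluctuations of Three-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent upper bound for the local learning coefficient of a three-layer neural network has the form of a shopping rule. A budget is spent on shelves of increasing price, and a fractional number of items is bought from the last shelf reached. We ask whether this purchase describes the posterior distribution itself, and what a fraction of an item means.

We answer with a Bernstein–von Mises theorem. The posterior is asymptotically Gaussian on the shelves bought in full, and it is concentrated at zero on the shelves not reached. On the remaining shelf, the prior converges to a homogeneous measure whose degree is the number of items bought there.

For one input and a prior isotropic in the output weights, this measure is a Stein-type shrinkage prior. This gives an exact formula for the singular fluctuation at every width and temperature. For any number of inputs and the usual activation functions, the theorem holds for a set of widths of density one, along which the ratio of the singular fluctuation to the learning coefficient tends to one. For wide tanh networks, these results concern the full posterior and an arbitrary true network.

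**Keywords:** three-layer neural networks, singular learning theory, singular fluctuation, Bernstein–von Mises theorem, shrinkage

## 1. Introduction

In a regular model with $d$ parameters, the posterior is asymptotically Gaussian, and the number $d/2$ governs both the generalization error and the training error. A neural network with redundant hidden units is singular. There $d/2$ is replaced by two constants, the learning coefficient $\lambda$ and the singular fluctuation $\nu$ [13]. The expected Bayes generalization and training errors are asymptotically $\lambda/n$ and $(\lambda-2\nu)/n$.

Much work has gone into $\lambda$. For tanh networks with one input, it was determined by Aoyagi and Watanabe [3] and Aoyagi [2]. Watanabe [12, 14] gave upper bounds for several inputs. Kurumadani [7] obtained a bound for general analytic activation functions and interpreted it as a counting rule. The Taylor coefficients of degree $m_s$ are items of price $m_s$ on shelf $s$, and the number of redundant input weights is the budget. The bound on $2\lambda$ is the Fisher rank plus the number of items that can be bought, fractions included.

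Less is known about the posterior and about $\nu$. The general theory [13] represents them by integrals over a resolution of singularities, which are hard to evaluate. The explicit results we know of concern quasi-regular models, where $\nu=\lambda$ [16], and models with one hidden unit [1, 15]. The calculation of Watanabe and Amari [15] is the closest predecessor of our explicit formula. James–Stein shrinkage has also been found in the variational approximation for linear networks [8].

The counting rule was introduced as a way of reading a number. We ask whether it is literally true: **does the posterior estimate exactly the purchased coefficients, and what does it do with a shelf that is only partly purchased?**

We show that the fully purchased coefficients are estimated as in linear regression with a flat prior. If $\delta$ items are bought from the next shelf, its coefficients receive a prior that is homogeneous of degree $\delta$. With one input, $M$ outputs and an isotropic prior, this limiting prior is $|v|^{\delta-M}dv$. Thus a fractional purchase is Stein shrinkage. To our knowledge, the resulting formula is the first exact value of $\nu$ for nonlinear networks of arbitrary width.

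The main difficulty is the set on which the rank condition of [7] fails. We control it by proving that certain negative powers of multivariate Vandermonde determinants are integrable. Related integrals occur in the study of Gibbs stability [6].

Section 2 states the theorem for a general class of models, and Section 3 applies it to networks. Section 4 gives the proof, and Section 5 concludes. The appendices verify the assumptions and supply the estimates.

### Notation and assumptions

We consider regression models $Y=F_w(X)+\mathcal N$ with $w\in\mathbb R^d$. Here $X\in\mathbb R^N$, and $\mathcal N$ is an independent standard normal vector in $\mathbb R^M$. We assume the following.

- $F_w(x)$ is real analytic in $(x,w)$, and the true regression function is $F^*=F_0$.
- The support $\mathcal X$ of $X$ is compact and contains a neighborhood of the origin.
- The prior density $\varphi$ is continuous and compactly supported, with $\varphi(0)>0$.

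Let $\mathcal H$ be the $L^2$ space of $\mathbb R^M$-valued functions of $X$, with norm $\|\cdot\|$. For a sample of size $n$, put
$$
\xi_n(g)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal N_i^\top g(X_i),\qquad \|g\|_n^2=\frac1n\sum_{i=1}^n|g(X_i)|^2 .
$$
In terms of $g=\sqrt n\,(F_w-F^*)$, the Kullback–Leibler divergence and its empirical version are given by
$$
n\mathcal K(w)=\tfrac12\|g\|^2,\qquad n\mathcal K_n(w)=\tfrac12\|g\|_n^2-\xi_n(g).
$$
The posterior at a fixed inverse temperature $\eta>0$ is proportional to $e^{-\eta n\mathcal K_n}\varphi$. We write $\mathbb E_w$ for its expectation.

**Definition 1.1** (see [13]). The *learning coefficient* $\lambda$ and its *multiplicity* $\mathfrak m$ are characterized by
$$
\varphi\{\|F_w-F^*\|\le\varepsilon\}\asymp\varepsilon^{2\lambda}(\log 1/\varepsilon)^{\mathfrak m-1}\qquad(\varepsilon\to0).
$$
The *singular fluctuation* is
$$
\nu(\eta)=\tfrac12\lim_{n\to\infty}n\,\mathbb E\,\mathbb E_w[\mathcal K(w)-\mathcal K_n(w)].
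$$
For a prior supported close to the origin, $\lambda$ is the local learning coefficient.

We use two known theorems.

**Theorem 1.1** (resolution of singularities; see [13, Theorem 2.3]). *Let $f\ge0$ be a nonzero real analytic function on $\mathbb R^d$, and let $W$ be compact. There are finitely many analytic maps $\pi$, defined near $[-1,1]^d$, such that the sets $\pi([-1,1]^d)$ cover $W$ and $f(\pi(u))=u^{2k}c(u)$. Here $k$ is a multi-index and $c>0$ is analytic.*

**Theorem 1.2** (Demailly–Kollár [5, Main Theorem 0.2]). *Let holomorphic functions $f_j$ converge locally uniformly on $\mathbb C^N$ to $f\not\equiv0$. Suppose $|f|^{-2c'}$ is locally integrable for some $c'>c>0$. Then $|f_j|^{-2c}\to|f|^{-2c}$ in $L^1$ on compact sets.*

## 2. Main Theorem

Let $w=(\theta,a,b)\in\mathbb R^r\times\mathbb R^\alpha\times\mathbb R^\beta$ with $\alpha,\beta\ge1$. We consider models that are linear in $a$:
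$$
F_w=\Phi(\theta)+\Gamma(b)a,\qquad \Gamma(b)=\sum_{s\ge1}R_sG_s(b).
$$
The second formula is the Taylor expansion at $b=0$. The matrix $G_s(b)$ has size $n_s\times\alpha$ and is homogeneous of degree $m_s$, where $1\le m_1<m_2<\cdots$. Each $R_s$ is a row of $n_s$ elements of $\mathcal H$. We put $R_0=\Phi'(0)$.

Suppose that the budget $\beta$ buys $K\ge0$ whole shelves and $\delta$ further items:
$$
\beta=\sum_{s\le K}m_sn_s+m_{K+1}\delta,\qquad 0\le\delta<n_{K+1}.
$$
Put $p=\sum_{s\le K}n_s$. Let $G$ be the matrix obtained by stacking $G_1,\dots,G_K$, and let $\bar G$ also include $G_{K+1}$. Define
$$
J=\det(GG^\top)^{1/2},\qquad \bar J=\det\bigl(\bar G\bar G^\top+0_p\oplus I_{n_{K+1}}\bigr)^{1/2},
$$
with $J=1$ when $K=0$. If $\delta>0$, define a measure $\rho$ on $\mathbb R^{n_{K+1}}$ by
$$
\int\psi\,d\rho=\int_{\mathbb R^\beta}\frac{db}{J(b)}\int_{\ker G(b)}\psi\bigl(G_{K+1}(b)a\bigr)\,\varphi(0,a,0)\,da. \tag{2.1}
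$$
If $\delta=0$, let $\rho$ be the unit mass at $0$. In both cases $\rho(tE)=t^\delta\rho(E)$ for $t>0$; for (2.1) this follows by rescaling $b$.

Let $e=(e_1,\dots,e_{r+p})$ be an orthonormal basis of the span of the entries of $R_0,\dots,R_K$. Let $R^\perp$ be the component of $R_{K+1}$ orthogonal to this span, and let $\mathcal I$ be its Gram matrix. Put $z_n=\xi_n(e)$ and $\zeta_n=\xi_n(R^\perp)$.

For vectors $z$ and $\zeta$, let $\Pi_{z,\zeta}$ be the law of $eU+R^\perp V$, where $U$ and $V$ are independent and
$$
U\sim N(z,\eta^{-1}I),\qquad \mathbb P(V\in dv)\propto\exp\bigl(\eta\,\zeta^\top v-\tfrac\eta2v^\top\mathcal Iv\bigr)\rho(dv).
$$
We denote the mean of $V$ by $\hat v(\zeta)$.

**Main Theorem.** *Assume the following conditions.*

- *(i) The entries of $R_0,\dots,R_{K+1}$ are linearly independent, and $|\theta|+|\bar G(b)a|\le C\|F_w-F^*\|$ on the support of $\varphi$.*
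- *(ii) For some $b$, $\operatorname{rank}G(b)=p<\operatorname{rank}\bar G(b)$.*
- *(iii) If $\delta>0$, then $1/\bar J$ is integrable on $\mathbb R^\beta$. If $\delta=0$, then $1/J$ is integrable on the unit sphere.*

*Then $\rho$ is nonzero and locally finite, and the following statements hold.*

1. *$2\lambda=r+p+\delta$. The multiplicity is $1$ if $\delta>0$ and $2$ if $\delta=0$.*
2. *For every continuous $\psi:\mathcal H\to\mathbb R$ of polynomial growth,*
$$
\mathbb E_w\bigl[\psi(\sqrt n\,(F_w-F^*))\bigr]-\int\psi\,d\Pi_{z_n,\zeta_n}\longrightarrow0\quad\text{in probability}.
$$
3. *With $\zeta\sim N(0,\mathcal I)$,*
$$
2\nu(\eta)=r+p+\mathbb E[\zeta^\top\hat v(\zeta)],\qquad 0\le\mathbb E[\zeta^\top\hat v(\zeta)]\le n_{K+1}. \tag{2.2}
$$

The following table summarizes the theorem in the language of the counting rule.

| Shelf | Items bought | Limiting prior | Share of $2\lambda$ | Share of $2\nu$ |
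|---|---|---|---|---|
| $s\le K$ | all | flat | $n_s$ | $n_s$ |
| $s=K+1$ | $\delta$ | homogeneous of degree $\delta$ | $\delta$ | $\mathbb E[\zeta^\top\hat v]$ |
| $s>K+1$ | none | mass at $0$ | $0$ | $0$ |

**Remark 2.1.** The value in statement 1 is the upper bound of [7]. Equality is obtained in [7, Remark 2.2] when a rank condition holds at every $b\ne0$. Condition (iii) allows the rank to drop, as it does for networks.

**Remark 2.2.** When $\delta=0$, the limiting posterior is Gaussian and $\nu=\lambda$ at every temperature, although the model is singular.

## 3. Posterior limits and singular fluctuations of three-layer neural networks

Consider the network
$$
F_w(x)=\sum_{i=1}^Ha_i\,\sigma(b_i^\top x),\qquad a_i\in\mathbb R^M,\quad b_i\in\mathbb R^N .
$$
The activation $\sigma$ is real analytic on $\mathbb R$, is not a polynomial, and satisfies $\sigma(0)=0$. Let $m_1<m_2<\cdots$ be the orders of its nonzero derivatives at $0$. The true network has $H^*<H$ units, with $a_i^*\ne0$, $b_i^*\ne0$, and $b_i^*\ne\pm b_j^*$ for $i\ne j$.

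Put $h=H-H^*$. We place the origin at the point $P_1$ of [7], where $H^*$ units equal the true ones and $h$ redundant units have zero weights. Number the redundant units $1,\dots,h$, and collect their weights in $A\in\mathbb R^{M\times h}$ and $B\in\mathbb R^{h\times N}$. Let $\theta$ be the deviation of the other weights from their true values. Then
$$
r=(M+N)H^*,\qquad \beta=Nh,\qquad G_s(B)A=\Bigl(\sum_{i\le h}a_ib_i^\gamma\Bigr)_{|\gamma|=m_s}.
$$
Define
$$
d_s=\binom{m_s+N-1}{m_s},\qquad \ell_s=\frac{m_sd_s}N,\qquad h_k=M\sum_{s\le k}\ell_s .
$$
Then $n_s=Md_s$, the index $K$ is determined by $h_K\le h<h_{K+1}$, and $\delta=N(h-h_K)/m_{K+1}$.

In Sections 3.1 and 3.2, the support of the prior is unrestricted if $H^*=0$. If $H^*\ge1$, it is assumed to lie in a sufficiently small neighborhood of a compact subset of $\mathcal P=\{\theta=0,\ B=0\}$. Section 3.3 removes this restriction for wide tanh networks.

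### 3.1. The case $N=1$

Here $n_s=M$ and $0\le\delta<M$. Define
$$
S(t)=\frac{d}{dt}\log{}_1F_1\Bigl(\frac\delta2;\frac M2;t\Bigr).
$$

**Theorem 3.1.** *Let $N=1$, and exclude the quasi-regular case $h=M=m_1=1$. Then the conclusions of the Main Theorem hold.*

*Suppose also that $\varphi(0,OA,0)=\varphi(0,A,0)$ for all orthogonal $M\times M$ matrices $O$, or that $M=1$ and $m_{K+1}$ is odd. Then*
$$
\rho(dv)=c\,|v|^{\delta-M}dv\qquad\text{when }\delta>0 .
$$
*If, in addition, $M=1$ or $H^*=0$, then*
$$
\nu(\eta)=\frac{r+MK}2+\frac12\,\mathbb E\bigl[\chi_M^2\,S(\eta\chi_M^2/2)\bigr], \tag{3.1}
$$
*and, with independent chi-squared variables,*
$$
n\,\|\mathbb E_w[F_w]-F^*\|^2\ \Longrightarrow\ \chi^2_{r+MK}+\chi^2_M\,S(\eta\chi_M^2/2)^2 . \tag{3.2}
$$

*Proof.* Conditions (i)–(iii) are verified in Appendix A. If $\delta=0$, then $S=0$ and the formulas are immediate, so let $\delta>0$.

Substituting $A\mapsto OA$ or $B\mapsto-B$ in (2.1) shows that $\rho$ is orthogonally invariant. Together with homogeneity and local finiteness, this determines $\rho$ up to a constant.

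If $M=1$ or $H^*=0$, then $\mathcal I$ is a scalar matrix, and we may rescale $v$ so that $\mathcal I=I$. Expanding the exponential and using polar coordinates gives
$$
\int e^{\eta\zeta^\top v-\eta|v|^2/2}|v|^{\delta-M}dv=c'\sum_{k\ge0}\frac{(\delta/2)_k}{(M/2)_k\,k!}\Bigl(\frac{\eta|\zeta|^2}2\Bigr)^k .
$$
The series is ${}_1F_1(\delta/2;M/2;\eta|\zeta|^2/2)$. Taking the logarithmic gradient gives $\hat v(\zeta)=S(\eta|\zeta|^2/2)\,\zeta$, so (3.1) follows from (2.2).

For (3.2), apply statement 2 to the coordinates along $e$ and $R^\perp$, and to the distance from their span. ∎

**Remark 3.1.** For $\delta>0$, the function ${}_1F_1(\delta/2;M/2;t)$ is the moment generating function of the law $\mathrm{Beta}(\delta/2,(M-\delta)/2)$. Hence $S$ increases strictly from $\delta/M$ to $1$ on $[0,\infty)$.

A small least-squares estimate on the last shelf is therefore multiplied by about $\delta/M$, the purchased fraction of that shelf. A large estimate is multiplied by a factor close to $1$. For $\delta=2$, the measure $\rho$ is Stein's harmonic prior [10].

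It also follows that $\nu(\eta)$ increases strictly from $\lambda$ to $(r+MK+M)/2$ as $\eta$ runs over $(0,\infty)$. Thus, in the setting of (3.1), $\nu=\lambda$ if and only if the budget buys a whole number of shelves.

**Example 3.1.** For $\sigma=\tanh$ and $N=M=1$,
$$
K=\lfloor\sqrt h\rfloor,\qquad \delta=\frac{h-K^2}{2K+1}.
$$
The value of $\nu$ does not depend on the input distribution, the true weights, or the shape of the prior. The limiting posterior is Gaussian exactly when $h$ is a square.

For the example $H=4$, $H^*=1$ of [7], we have $K=1$, $\delta=2/3$ and $\lambda=11/6$. Numerical integration of (3.1) gives $\nu(1)\approx1.91$.

### 3.2. The case $N\ge2$

**Theorem 3.2.** *Let $N\ge2$, and suppose that the gaps $m_{s+1}-m_s$ are bounded. There is a constant $C_0$, depending only on $N$, $M$ and $(m_s)$, such that the conclusions of the Main Theorem hold whenever*
$$
h_K+C_0\le h\le h_{K+1}-C_0 . \tag{3.3}
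$$
*Along these widths, uniformly in $\eta$,*
$$
\nu(\eta)/\lambda=1+O\bigl(h^{-1/(N+1)}\bigr).
$$

*Proof.* The conditions are verified in Appendix A. Bounded gaps give
$$
h\asymp K^{N+1},\qquad p\asymp K^N,\qquad n_{K+1}\asymp K^{N-1}.
$$
By the Main Theorem, $|\nu-\lambda|\le n_{K+1}/2$. ∎

The theorem covers tanh, swish and GELU. Condition (3.3) excludes only $O(h^{1/(N+1)})$ of the first $h$ widths.

### 3.3. The full posterior

When $\sigma$ is odd, permutations and sign changes of units produce finitely many disjoint copies of $\mathcal P$.

**Theorem 3.3.** *Suppose that $m_s=2s-1$, as for $\tanh$, $\sin$ and $\arctan$. There is a number $h^\circ(N,M)$ such that, for $h\ge h^\circ$, Theorems 3.1 and 3.2 hold with no restriction on the compact support of the prior. In these statements, $\varphi(0,A,0)$ is replaced by its sum over the copies of $\mathcal P$.*

The proof is in Appendix A.5.

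## 4. Proof of the Main Theorem

The proof has three steps. The estimates for the first two are given in Appendix C.

**Step 1: The rescaled prior.** Let $\mu$ be the image of $du\otimes\rho(dv)$ under $(u,v)\mapsto eu+R^\perp v$. Let $\mu_\varepsilon$ be the prior law of $(F_w-F^*)/\varepsilon$ divided by $\varepsilon^{r+p+\delta}$, and also by $\log(1/\varepsilon)$ if $\delta=0$. We show that, for some $c>0$,
$$
\int\psi\,d\mu_\varepsilon\longrightarrow c\int\psi\,d\mu \tag{4.1}
$$
for all bounded continuous $\psi$ with bounded support. Balls about $0$ have finite positive $\mu$-measure, so statement 1 follows.

**Step 2: The posterior.** Let $g=\sqrt n\,(F_w-F^*)$. From (4.1) and the standing assumptions alone, we deduce that
$$
\mathbb E_w[\psi(g)]-\frac{\int\psi(g)\,e^{\eta\xi_n(g)-\eta\|g\|^2/2}\,\mu(dg)}{\int e^{\eta\xi_n(g)-\eta\|g\|^2/2}\,\mu(dg)}\longrightarrow0 \tag{4.2}
$$
in probability. This holds for $\psi$ as in statement 2 and for $\psi=\xi_n$. We also show that
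$$
\mathbb E_w[\xi_n(g)]\text{ is bounded in }L^2,\qquad \mathbb E\,\mathbb E_w\bigl|\|g\|_n^2-\|g\|^2\bigr|\to0. \tag{4.3}
$$
For $g=eu+R^\perp v$, we have
$$
\xi_n(g)=z_n^\top u+\zeta_n^\top v,\qquad \|g\|^2=|u|^2+v^\top\mathcal Iv .
$$
So (4.2) gives statement 2.

**Step 3: The singular fluctuation.** By (4.2),
$$
\mathbb E_w[\xi_n(g)]=|z_n|^2+\zeta_n^\top\hat v(\zeta_n)+o_P(1).
$$
The central limit theorem and (4.3) now give the equality in (2.2).

For the inequalities, change coordinates so that $\mathcal I=I$. Homogeneity of $\rho$ gives
$$
\int e^{\eta t\zeta^\top v-\eta t^2|v|^2/2}\rho(dv)=t^{-\delta}\int e^{\eta\zeta^\top v-\eta|v|^2/2}\rho(dv).
$$
Differentiating at $t=1$, we obtain
$$
\mathbb E[|V|^2\mid\zeta]=\zeta^\top\hat v+\delta/\eta .
$$
In particular, this second moment is $O(1+|\zeta|^2)$.

Put $x=\mathbb E[\zeta^\top\hat v]$. Gaussian integration by parts gives $x=\eta\,\mathbb E\operatorname{tr}\operatorname{Cov}(V\mid\zeta)\ge0$. Hence $\mathbb E|\hat v|^2=x+(\delta-x)/\eta$, and the Cauchy–Schwarz inequality yields
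$$
x^2\le n_{K+1}\bigl(x+(\delta-x)/\eta\bigr).
$$
Since $\delta<n_{K+1}$, this excludes $x>n_{K+1}$. ∎

## 5. Conclusion

In the cases treated here, the counting rule describes the posterior distribution. The redundant units act as a polynomial regression with a flat prior in the purchased degrees and a homogeneous prior in the next degree. This determines the singular fluctuation, explicitly for one input and to leading order in the width for several inputs.

Two cases are not settled here. The first is that of widths within a bounded distance of some $h_k$ when $N\ge2$. The second is the point $P_2$ of [7], where redundant units duplicate a true unit. That point can dominate the full posterior, for example in narrow tanh networks.

## Appendix A. Verification of the Assumptions of the Main Theorem

This appendix uses the three lemmas of Appendix B.

### A.1. Condition (i)

If $H^*=0$, the entries of $\bar G(B)A$ are fixed multiples of Taylor coefficients of $F_w$ at $x=0$. Condition (i) then follows from Lemma B.1(b).

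For general $H^*$, fix a parameter $w^\circ$. Call the input weights of $w^\circ$ and of the true network the *centers*, and assume that no two nonzero centers are opposite. For $w$ near $w^\circ$, assign each unit to its center $c$ and put
$$
\mu_{c,\gamma}=\sum_{i\text{ at }c}a_i(b_i-c)^\gamma-a_c^*\mathbf 1_{\gamma=0},\qquad
\phi_{c,\gamma}(x)=\frac{x^\gamma}{\gamma!}\,\sigma^{(|\gamma|)}(c^\top x).
$$
Here $a_c^*$ is the true output weight at $c$, or $0$ if there is none. For $c=0$, we use only the indices with $|\gamma|\in\{m_s\}$.

**Lemma A.1.** *The functions $\phi_{c,\gamma}$ are linearly independent. For each $(c,\gamma)$, we have $|\mu_{c,\gamma}|\le C\|F_w-F^*\|$ near $w^\circ$.*

*Proof.* For independence we adapt the argument of [7, Proposition A.1]. A linear relation has the form
$$
\sum_{c,l}P_{c,l}(x)\,\sigma^{(l)}(c^\top x)=0,
$$
where $P_{c,l}$ is homogeneous of degree $l$. Restrict it to a line $x=tu$ on which the numbers $|c^\top u|$ are distinct. For all large $k\in\{m_s\}$, the coefficient of $t^k$ gives
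$$
\sum_{c\ne0}\sum_lP_{c,l}(u)\,k(k-1)\cdots(k-l+1)\,(c^\top u)^{k-l}=0 .
$$
Comparing growth rates in $k$ shows that $P_{c,l}(u)=0$ for $c\ne0$. This holds on an open set of $u$, so these polynomials vanish. The remaining functions are nonzero multiples of distinct monomials.

Let $F_c$ be the sum of the units at $c$, minus the true unit there. Then $F_w-F^*=\sum_cF_c$, and $F_c$ has the expansion $\sum_\gamma\mu_{c,\gamma}\phi_{c,\gamma}$.

Suppose that the inequality fails for $(c_0,\gamma_0)$ along a sequence tending to $w^\circ$. Apply Lemma B.1(c) to $\Psi=((F_c)_c,\mu_{c_0,\gamma_0})$. Since $\mu_{c,\gamma}$ vanishes to order at least $|\gamma|$ at $w^\circ$, a subsequence of $\Psi/\|\Psi\|$ converges to a unit vector of the form
$$
\Bigl(\bigl(\textstyle\sum_\gamma v_{c,\gamma}\phi_{c,\gamma}\bigr)_c,\ v_{c_0,\gamma_0}\Bigr),
$$
with finite sums. The failure of the inequality gives $\sum_{c,\gamma}v_{c,\gamma}\phi_{c,\gamma}=0$. This contradicts independence. ∎

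At a point of $\mathcal P$, each true center has one unit, and $a_c^*\ne0$. The moments with $|\gamma|\le1$ at these centers therefore control $\theta$. The moments at $0$ are the entries of the $G_s(B)A$. Lemma A.1 and compactness now give Condition (i).

### A.2. Condition (ii) and a reduction of Condition (iii)

Let $\mathcal M_k$ be the set of monomials of degrees $m_1,\dots,m_k$, and let $D_k=|\mathcal M_k|$. For a set $E$ of at most $h$ monomials, let $\Delta_E(B)$ be the Euclidean norm of the vector of maximal minors of $(b_i^\gamma)_{i\le h,\ x^\gamma\in E}$. We put $\Delta_\emptyset=1$.

Every such minor is a nonzero polynomial, since the terms of its Leibniz expansion are distinct. In the cases below we have $h\ge D_{K+1}$, so Condition (ii) holds.

Expansion in principal minors and the Cauchy–Binet formula give
$$
J=\Delta_{\mathcal M_K}^M,\qquad \bar J=\Bigl(\sum_{\mathcal M_K\subseteq E\subseteq\mathcal M_{K+1}}\Delta_E^2\Bigr)^{M/2}.
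$$
A *weight* is a family $t_E\ge0$, indexed by these sets $E$, with $\sum_Et_E=M$. Put $\Delta^t=\prod_E\Delta_E^{t_E}$. This function is homogeneous, and $\Delta^t\le\bar J$. Laplace expansion also gives $\Delta^t\le CJ$ on bounded sets.

**Lemma A.2.** *Condition (iii) holds if there is a weight $t$ such that $\Delta^t$ has degree $e>Nh$ and $1/\Delta^t$ is integrable on the face*
$$
\mathcal F=\{B:\ b_{1,1}=1,\ |b_{i,j}|\le1\}.
$$

*Proof.* The functions $J$ and $\bar J$ are invariant under permutations of rows and columns and under $B\mapsto-B$. It therefore suffices to consider the cone over $\mathcal F$.

The inequality $\Delta^t\le CJ$ settles the case $\delta=0$. If $\delta>0$, then $h_K<h$. For $B\in\mathcal F$ and $y>0$,
$$
\frac1{\bar J(yB)}\le\frac{C}{\Delta^t(B)}\min\{y^{-Nh_K},\,y^{-e}\},
$$
and this is integrable against $y^{Nh-1}\,dy\,dB$. ∎

We bound the determinants by choosing discrete Leja points (see [4]). List a set of monomials as $x^{\gamma_1},x^{\gamma_2},\dots$. For almost every real or complex $B$, define polynomials $f_l$ and *pivots* $i_l$ recursively:

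- $f_l$ is $x^{\gamma_l}$ plus the combination of earlier monomials that makes it vanish at $b_{i_1},\dots,b_{i_{l-1}}$;
- $i_l$ is the first index that maximizes $|f_l(b_i)|$.

The matrix $(f_l(b_{i_j}))$ is triangular. Hence, for each initial segment $E$ of the list,
$$
\Delta_E(B)\ge\prod_{l\le|E|}\max_i|f_l(b_i)|. \tag{A.1}
$$
There are finitely many pivot patterns, and we treat each separately. For a fixed pattern, the coefficients of $f_l$ depend only on the earlier pivots.

We will distribute the factors of (A.1) among the points $b_i$ by the following *allocation rule*. Suppose that amounts $u_s\ge0$ are to be placed in positions $j_s<i\le j$, where $j_s$ increases with $s$. Each position can be given a total less than $1$ provided that
$$
\sum_{s\ge k}u_s<j-j_k\quad\text{for all }k. \tag{A.2}
$$
To do so, fill the positions from the last one, taking the largest $s$ first and using a capacity slightly below $1$.

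### A.3. Condition (iii) for $N=1$

Outside the excluded case, $h\ge K+1$. Give weight $M-\tau$ to $\mathcal M_K$ and weight $\tau$ to $\mathcal M_{K+1}$, with $\tau$ slightly larger than $\delta$. Then $\Delta^t$ has degree greater than $h$. Put $y_l=M$ for $l\le K$, and $y_{K+1}=\tau$.

List the monomials by degree. On $\mathcal F$ the first pivot is $b_1=1$, and we relabel the other points so that $i_l=l$. By (A.1),
$$
\frac1{\Delta^t}\le\prod_{l=2}^{K+1}\Bigl(\max_i|f_l(b_i)|\Bigr)^{-y_l}.
$$
For $l\ge2$, the polynomial $f_l$ is monic of degree $m_l$ and vanishes at $0$ and $1$. At every $x$, one of $|x|$ and $|x-1|$ is at least $1/2$. Dropping that factor and using Lemma B.2(a), we obtain
$$
\int_{-1}^1\prod_{l\ge2}|f_l(x)|^{-c_l}\,dx\le C\qquad\text{whenever }\sum_lc_l(m_l-1)<1, \tag{A.3}
$$
uniformly in the other roots.

Allocate the amount $y_l(m_l-1)$ to the positions $l\le i\le h$. At $\tau=\delta$ and for $2\le k\le K+1$,
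$$
\sum_{l\ge k}y_l(m_l-1)=h-M\sum_{l<k}m_l-\sum_{l\ge k}y_l<h-k+1 .
$$
The strict inequality is clear if $\sum_{l\ge k}y_l>0$. Otherwise it reads $0<h-K$. So (A.2) holds, and it persists for $\tau$ slightly larger than $\delta$.

Thus $1/\Delta^t$ is bounded by a product over $i$ of integrands of the form (A.3), evaluated at $b_i$. The coefficients of the $i$-th integrand depend only on $b_1,\dots,b_{i-1}$. Integrating over $b_h,b_{h-1},\dots,b_2$ in turn verifies the hypothesis of Lemma A.2.

### A.4. Condition (iii) for $N\ge2$

Bounded gaps give $D_k\asymp k^N$ and $h_k\asymp k^{N+1}$. Hence
$$
C_1=\sup_{k\ge1}\,(D_k-h_{k-1}/2)
$$
is finite. Put $C_2=2C_1+8$. By taking $C_0$ large, we may assume that $C_0>NC_2$ and that $K$ is as large as needed. Write $m,d,\ell$ for $m_{K+1},d_{K+1},\ell_{K+1}$.

**Two weights.** The $j$-th *load* of a weight $t$ is
$$
L_j=\sum_Et_E\sum_{x^\gamma\in E}\gamma_j .
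$$
The degree of $\Delta^t$ is $\sum_jL_j$.

Let $\tau=(h+1-h_K)/\ell\in(0,M)$. The weight $t^0$ assigns $M-\tau$ to $\mathcal M_K$ and $\tau$ to $\mathcal M_{K+1}$. All its loads equal $h+1$.

The weight $t^1$ shifts some load to the first variable. Put $\kappa=NC_2/m$, which is at most $M/2$ for large $K$. Assign $\kappa$ to a set $E^\circ$ and the rest as follows.

| Case | $E^\circ$ | Weight of $\mathcal M_K$ | Weight of $\mathcal M_{K+1}$ |
|---|---|---|---|
| $\tau\le M/2$ | $\mathcal M_K\cup\{x_1^m\}$ | $M-\tau-\kappa+\kappa/d$ | $\tau-\kappa/d$ |
| $\tau>M/2$ | $\mathcal M_{K+1}\setminus\{x_2^m,\dots,x_N^m\}$ | $M-\tau-\kappa(N-1)/d$ | $\tau-\kappa+\kappa(N-1)/d$ |

Since $\kappa\ell/d=C_2$, these numbers are nonnegative by (3.3). In both cases the loads of $t^1$ are
$$
L_1=h+1+(N-1)C_2,\qquad L_j=h+1-C_2\quad(j\ge2).
$$

We apply Lemma A.2 to $t=(t^0+t^1)/2$, which has degree $N(h+1)$. By Lemma B.3, it suffices to prove that
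$$
\frac1{\Delta^{t^0}\Delta^{t^1}}\quad\text{is integrable on }\{B\in\mathbb C^{h\times N}:\ b_{1,1}=1,\ |b_{i,j}|\le2\}. \tag{A.4}
$$

**Ordering the points.** We use four lists of monomials. The first is $\mathcal M_{K+1}$ in increasing graded lexicographic order. The other three are $\mathcal M_K$, $E^\circ$ and $\mathcal M_{K+1}$ in increasing lexicographic order, with $x_N\succ\dots\succ x_1$.

Fix the four pivot patterns. Order the points as follows, omitting repetitions: $b_1$, the pivots of the first list in their order, the other pivots, and the remaining points. Put
$$
h'=\lceil h/2+C_1\rceil+2,\qquad h''=h-h' .
$$
For large $K$ we have $h'\ge4D_{K+1}+1$, so all pivots are among the first $h'$ points. These $h'$ points will absorb $1/\Delta^{t^0}$, and the last $h''$ will absorb $1/\Delta^{t^1}$.

**The first $h'$ points.** Let $P_s$ be the product of the polynomials $f_l$ of degree $m_s$ in the first list. Its leading term is $(x_1\cdots x_N)^{\ell_s}$, and its coefficients depend only on the first $D_s+1$ points. With $y_s=M$ for $s\le K$ and $y_{K+1}=\tau$, inequality (A.1) gives
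$$
\frac1{\Delta^{t^0}}\le\prod_{s\le K+1}\Bigl(\max_i|P_s(b_i)|\Bigr)^{-y_s}.
$$
Allocate the amount $y_s\ell_s/2$ to the positions $D_s+1<i\le h'$. Condition (A.2) holds because
$$
\frac12\sum_{s\ge k}y_s\ell_s=\frac{h+1-h_{k-1}}2<h'-D_k-1 .
$$
If $c_{s,i}$ are the allocated amounts, then $\sum_sc_{s,i}<1$ and
$$
\frac1{\Delta^{t^0}}\le\prod_{i\le h'}\prod_s|P_s(b_i)|^{-2c_{s,i}/\ell_s}.
$$
By Hölder's inequality and Lemma B.2(b), the integral of the $i$-th factor over $b_i$ is bounded uniformly in the earlier points.

**The last $h''$ points.** Put $Q=\prod_E\prod_l|f_{E,l}|^{t^1_E}$, where $E$ runs over the three lexicographic lists. By (A.1), $\Delta^{t^1}\ge Q(b_i)$ for every $i$. Hence
$$
\frac1{\Delta^{t^1}}\le\prod_{i>h'}Q(b_i)^{-1/h''}.
$$
We show that the integral of $Q^{-1/h''}$ over the polydisc is uniformly bounded.

As a function of $x_N$, we can write $Q=Q'\prod_k|x_N-z_k|^{e_k}$ with $\sum_ke_k=L_N$. The factor $Q'$ is the corresponding product of leading coefficients, which are again monic in lexicographic order. For $j\ge2$,
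$$
L_j=h-2C_1-7<2h'' .
$$
So Lemma B.2(a) allows us to integrate over $x_N,\dots,x_2$ in turn.

What remains is $\prod_k|x_1-z_k|^{-e_k/h''}$ with $\sum_ke_k=L_1$. Each lexicographic list begins with $x_1^{m_1},\dots,x_1^{m_K}$. The three lists therefore share their first pivot, and its first coordinate $z_0$ satisfies $|z_0|\ge1$.

In each list, $f_2,\dots,f_K$ are polynomials in $x_1$ alone that vanish at $0$ and at $z_0$. Each of these two roots thus carries an exponent of at least $M(K-1)$. At every $x_1$, one of them is at distance at least $1/2$, and its factor can be dropped. For large $K$,
$$
L_1-M(K-1)\le L_2<2h'',
$$
so Lemma B.2(a) bounds the last integral as well.

Integrating over the points from the last to the first proves (A.4). ∎

### A.5. Proof of Theorem 3.3

Let $\Lambda(j)$ and $\Lambda'(j)$ be the values of $p+\delta$ for $j$ redundant units with prices $2s-1$ and $s$, respectively. Set both equal to $0$ for $j\le0$. On $[0,\infty)$ they are increasing and concave, with slopes tending to $0$. Counting monomials gives
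$$
\Lambda'(j)\sim c\,j^{N/(N+1)},\qquad \Lambda(j)\sim\tfrac12\Lambda'(2j)\sim2^{-1/(N+1)}\Lambda'(j). \tag{A.5}
$$

**A volume bound.** Consider $j$ units $(a_i,u_i)$ in a bounded set. Impose $|\sum_ia_iu_i^\gamma|\le\varepsilon$ for all odd $|\gamma|$ up to a sufficiently high order. We claim that the resulting set has volume $O(\varepsilon^{\Lambda(j-C_3)})$, with $C_3$ depending only on $N$ and $M$. If the inequalities are imposed for all $|\gamma|\ge1$ up to that order, the same holds with $\Lambda'$.

For a width with $\delta>0$ that satisfies Conditions (ii) and (iii), this follows from the bound in Appendix C.1. For a general $j>C_3$, choose such a width $j'\in[j-C_3,j]$. Fix all $u_i$ and all but $j'$ of the $a_i$. Differences of admissible values of the free $a_i$ then satisfy the inequalities for $j'$ units with $2\varepsilon$. This proves the claim.

**Other realization parameters.** Let $w^\circ$ be a realization parameter outside the copies of $\mathcal P$. After sign changes of units, Lemma A.1 applies. In particular, each true center has at least one unit.

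For a center $c\ne0$, let $k_c$ be its number of units, minus one if it is a true center. Then $j=\sum_{c\ne0}k_c\ge1$, and $h-j$ units are at $0$. Different centers involve disjoint parameters. By Lemma A.1, the volume of $\{\|F_w-F^*\|\le\varepsilon\}$ near $w^\circ$ is therefore $O(\varepsilon^e)$, where
$$
e=r+\Lambda(h-j-C_3)+\sum_{k_c\ge1}x_c,\qquad x_c=\max\{\tfrac14,\ \Lambda'(k_c-C_3)-M-N\}.
$$

Only the term $1/4$ needs explanation. At a center that is not true, $\mu_{c,0}=O(\varepsilon)$ already contributes $\varepsilon^M$.

At a true center, choose an output coordinate in which the true weight $a^*$ is nonzero, and a unit whose weight in that coordinate is nonzero. The moments of orders $0$ and $1$ determine the $M+N$ weights of this unit up to $O(\varepsilon)$. Write $a_i$ for the chosen output coordinate of each other unit, and $u_i$ for the first coordinate of $b_i-c$. The second moment then gives
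$$
\Bigl(\sum a_iu_i\Bigr)^2+\Bigl(a^*-\sum a_i\Bigr)\sum a_iu_i^2=O(\varepsilon).
$$
The left side is a nonzero polynomial of degree at most four, so this contributes a further factor $O(\varepsilon^{1/4})$.

**Comparison.** Fix $\vartheta\in(2^{-1/(N+1)},1)$. There is a number $k_1$ such that $x_c\ge\vartheta\Lambda'(k_c)$ whenever $k_c\ge k_1$. By concavity,
$$
\sum x_c\ge\min\{j/(4k_1),\ \vartheta\Lambda'(j)\}.
$$
By (A.5), there is a number $j_1$ such that for $j\ge j_1$ the right side exceeds
$$
\Lambda(j+C_3)\ge\Lambda(h)-\Lambda(h-j-C_3).
$$
For $j<j_1$, the last difference is below $1/4$ once $h$ is large. In both cases $e>r+\Lambda(h)$.

Finally, split $\varphi$ by a partition of unity into pieces near the copies of $\mathcal P$ and a remainder. By compactness, the remainder does not contribute to (4.1). The other pieces can be moved to $\mathcal P$ by symmetries of the network. Thus (4.1) holds, and Steps 2 and 3 apply unchanged. ∎

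## Appendix B. Preparation for the Proof of the Main Theorem

The first lemma is a version of Watanabe's standard form [13].

**Lemma B.1.** *Let $\Psi_w(x)\not\equiv0$ be vector-valued and real analytic in $(x,w)$, and let $w$ range over a compact set.*

- *(a) The functions $\Psi_w/\|\Psi_w\|$ lie in a set of unit vectors that is a finite union of Lipschitz images of cubes in $C(\mathcal X)$.*
- *(b) For every $\gamma$, we have $|\partial_x^\gamma\Psi_w(0)|\le C_\gamma\|\Psi_w\|$.*
- *(c) If $w_k\to w^\circ$ and $\Psi_{w_k}\ne0$, then a subsequence of $\Psi_{w_k}/\|\Psi_{w_k}\|$ converges to a finite linear combination of $w$-derivatives of $\Psi$ at $w^\circ$, including the derivative of order zero.*

*Proof.* An analytic function of $x$ with norm zero vanishes identically. Apply Theorem 1.1 to $\|\Psi_w\|^2$.

In a chart, the derivatives $\partial_{u_i}^l\Psi_{\pi(u)}$ with $l<k_i$ have norm zero on $\{u_i=0\}$, so they vanish there. Hence
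$$
\Psi_{\pi(u)}=u^k\tilde\Psi_u,
$$
where $\tilde\Psi$ is analytic in $(x,u)$ and $\|\tilde\Psi_u\|>0$. Statements (a) and (b) follow by compactness.

For (c), pass to a subsequence that converges in one chart to a point $u^\circ$. Differentiate the displayed identity $k_i$ times in each variable with $u_i^\circ=0$. This expresses $\tilde\Psi_{u^\circ}$ through derivatives of $\Psi$ at $w^\circ$. ∎

**Lemma B.2.**

- *(a) Let $z_k\in\mathbb C$, $e_k\ge0$ and $e=\sum_ke_k$. The integral of $\prod_k|x-z_k|^{-e_k}$ over $[-1,1]$ is bounded independently of the $z_k$ if $e<1$. The same holds over a complex disc if $e<2$.*
- *(b) Let $P$ be a complex polynomial whose leading term in graded lexicographic order is $(x_1\cdots x_N)^k$. Let $\mathbb D$ be the polydisc of radius $2$. For $0<c<1$,*
$$
\int_{\mathbb D}|P|^{-2c/k}\le C(N,k,c).
$$

*Proof.* Part (a) follows from Hölder's inequality.

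For (b), let $|P|_\infty\ge1$ be the largest modulus of a coefficient. Choose positive integers $\omega_1,\dots,\omega_N$ that induce the given order on the monomials of degree at most $Nk$, and let $|\omega|$ be their sum. For $T\ge1$, put
$$
P_T(x)=T^{-k|\omega|}P(T^{\omega_1}x_1,\dots,T^{\omega_N}x_N).
$$
This polynomial has the same leading term as $P$, and its other coefficients have modulus at most $|P|_\infty/T$.

Fix $c'<1$. By Theorem 1.2, $\int_{\mathbb D}|P_T|^{-2c'/k}$ is bounded when $T$ is a sufficiently large constant multiple of $|P|_\infty$. Changing variables and shrinking the domain gives
$$
\int_{\mathbb D}|P|^{-2c'/k}\le C\,|P|_\infty^{\,2|\omega|(1-c')}.
$$

Next put $c_0=1/(2N)$. For a nonzero polynomial $f$ of degree at most $Nk$, the function $|f|^{-2s}$ is locally integrable when $s<1/(Nk)$. This follows from (a) after a linear change of coordinates. Theorem 1.2 and compactness of the unit sphere of such polynomials therefore give
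$$
\int_{\mathbb D}|P|^{-2c_0/k}\le C\,|P|_\infty^{-2c_0/k}.
$$

We may assume that $c_0<c<c'$. Write $c=(1-\vartheta)c'+\vartheta c_0$. By Hölder's inequality, the desired integral is at most a constant times $|P|_\infty$ raised to the power
$$
2(1-\vartheta)|\omega|(1-c')-2\vartheta c_0/k .
$$
This exponent is negative when $c'$ is close to $1$. ∎

The last lemma is the usual comparison of real and complex thresholds (see [9]).

**Lemma B.3.** *Let $\Delta_1,\dots,\Delta_k$ be the norms of nonzero vectors of real polynomials, and let $t_j\ge0$. If $\prod_j\Delta_j^{-2t_j}$ is integrable on a complex neighborhood of a compact real set, then $\prod_j\Delta_j^{-t_j}$ is integrable on that set.*

*Proof.* Take a simultaneous log resolution of the corresponding ideals, defined over $\mathbb R$. Near a real point of the resolution, the real integrand with its Jacobian is comparable to $\prod_i|u_i|^{e_i}$. The complex integrand with its Jacobian is comparable to $\prod_i|u_i|^{2e_i}$. Each is integrable exactly when all $e_i>-1$. ∎

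## Appendix C. Detailed Proof of the Main Theorem

Write $m=m_{K+1}$. The ranks in Condition (ii) are attained for almost every $b$. The kernel of $G(b)$ does not change when $b$ is rescaled.

### C.1. Step 1 when $\delta>0$

Let $\psi$ be bounded and continuous, with bounded support. Put
$$
b=\varepsilon^{1/m}b',\qquad \theta=\varepsilon u_0,\qquad a=a'+a'',
$$
where $a'\in\ker G(b')$ and $a''\perp\ker G(b')$. Replace $a''$ by the coordinates $u_s=G_s(b)a''/\varepsilon$ for $1\le s\le K$, and write $u=(u_0,\dots,u_K)$. Since $J$ is homogeneous of degree $\beta-m\delta$,
$$
d\theta\,da\,db=\varepsilon^{r+p+\delta}\,du\,da'\,\frac{db'}{J(b')}.
$$

Fix $(u,a',b')$ and let $\varepsilon\to0$. Then $G_s(b')a''=\varepsilon^{1-m_s/m}u_s\to0$ for $s\le K$, so $a''\to0$. The shelves beyond $K+1$ contribute $O(|b|^{m+1})=o(\varepsilon)$ to $F_w$. Hence
$$
\frac{F_w-F^*}\varepsilon\to\sum_{s=0}^KR_su_s+R_{K+1}G_{K+1}(b')a',\qquad \varphi(w)\to\varphi(0,a',0).
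$$

By Condition (i), the integrand vanishes unless
$$
|u|\le C,\qquad |a'|\le C,\qquad |G_{K+1}(b')(a'+a'')|\le C .
$$
Let $T$ be the restriction of $G_{K+1}(b')$ to $\ker G(b')$, with singular values $\tau_j$. For fixed $u$ and $b'$, the admissible $a'$ have volume at most
$$
C\prod_j\min\{1,\tau_j^{-1}\}\le C'\det(I+TT^\top)^{-1/2}=C'\,\frac{J(b')}{\bar J(b')}.
$$
The equality is the Schur complement formula.

The integral over $(u,a')$ thus converges for almost every $b'$. After division by $J(b')$, it is bounded by $C/\bar J(b')$, which is integrable by Condition (iii). Dominated convergence gives
$$
\int\psi\,d\mu_\varepsilon\to\iint\psi\Bigl(\sum_{s=0}^KR_su_s+R_{K+1}v\Bigr)\,du\,\rho(dv).
$$
The same bound shows that $\rho$ is locally finite, and $\rho\ne0$ because $\varphi(0)>0$. Translation invariance of $du$ lets us replace $R_{K+1}$ by $R^\perp$. This proves (4.1).

### C.2. Step 1 when $\delta=0$

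Now $K\ge1$. Write $b=t\omega$ with $|\omega|=1$, and use the same coordinates $u$ and $a'$. Then
$$
d\theta\,da\,db=\varepsilon^{r+p}\,du\,da'\,\frac{dt}t\,\frac{d\omega}{J(\omega)} .
$$
The integral over $(u,a')$ is uniformly bounded. For $t\le\varepsilon^{1/m_K}$ it is at most $Ct^{m_K}/\varepsilon$, because $|u_K|\le Ct^{m_K}/\varepsilon$. This range and the bounded range $t\ge1$ therefore contribute only $O(\varepsilon^{r+p})$.

In the remaining range, put $t=\varepsilon^y$ with $0<y<1/m_K$. Then $|dt/t|=\log(1/\varepsilon)\,dy$ and $a''\to0$. There are two cases.

- If $y<1/m$, Condition (i) requires $|G_{K+1}(\omega)(a'+a'')|\le C\varepsilon^{1-my}$. By Condition (ii), $T\ne0$ for almost every $\omega$. The integral over $(u,a')$ therefore tends to $0$.
- If $y>1/m$, all shelves beyond $K$ contribute $o(\varepsilon)$, so $(F_w-F^*)/\varepsilon\to\sum_{s=0}^KR_su_s$.

Dominated convergence now gives $\int\psi\,d\mu_\varepsilon\to c\int\psi(\sum_{s=0}^KR_su_s)\,du$, where
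$$
c=\Bigl(\frac1{m_K}-\frac1m\Bigr)\int\frac{d\omega}{J(\omega)}\int_{\ker G(\omega)}\varphi(0,a',0)\,da'\in(0,\infty).
$$
This proves (4.1).

### C.3. Step 2

Let $\mathcal S$ be the compact set given by Lemma B.1(a) for $\Psi_w=F_w-F^*$. Its covering numbers in the supremum norm grow polynomially. The supremum norm and $\|\cdot\|$ induce the same topology on it. Put
$$
\Xi_n=\sup_{f\in\mathcal S}|\xi_n(f)|,\qquad \Omega_n=\sup_{f\in\mathcal S}\bigl|\|f\|_n^2-1\bigr| .
$$

Given the inputs, $\xi_n$ is a Gaussian process whose increments have standard deviation at most $\|f-f'\|_\infty$. By chaining [11, Section 2.2], the sequence $\xi_n$ is tight in $C(\mathcal S)$, and every moment of $\Xi_n$ is bounded in $n$. Hoeffding's inequality on a finite net shows that $\mathbb P(\Omega_n>t)$ decays exponentially in $n$ for each $t>0$.

Take $\varepsilon=n^{-1/2}$. The measures $\mu_\varepsilon$ and $\mu$ are supported on the closed, locally compact cone over $\mathcal S$. Statement 1 gives
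$$
\mu_\varepsilon\{\|g\|\le1\}\ge c,\qquad \mu_\varepsilon\{\|g\|\le t\}\le Ct^{2\lambda}\quad(t\ge1). \tag{C.1}
$$

Extend each $\xi\in C(\mathcal S)$ homogeneously to the cone. By (4.1) and (C.1),
$$
\int\psi(g)\,e^{\eta\xi(g)-\eta\|g\|^2/2}\,d\mu_\varepsilon\to c\int\psi(g)\,e^{\eta\xi(g)-\eta\|g\|^2/2}\,d\mu
$$
for continuous $\psi$ of polynomial growth and for $\psi=\xi$. By (C.1), these integrals are equicontinuous in $\xi$, so the convergence is uniform on compact subsets of $C(\mathcal S)$. Replacing $\|g\|^2$ by $\|g\|_n^2$ changes them by a quantity that tends to $0$ with $\Omega_n$. Tightness of $\xi_n$ now gives (4.2).

It remains to prove (4.3). Suppose that $\Omega_n\le1/2$. By (C.1), the normalizing integral with respect to $\mu_\varepsilon$ is at least $ce^{-\eta(1+\Xi_n)}$. For $\|g\|\ge8(1+\Xi_n)$,
$$
\xi_n(g)-\tfrac12\|g\|_n^2\le-\tfrac18\|g\|^2\le-\tfrac1{16}\|g\|^2-(1+\Xi_n).
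$$
Using (C.1) again, we obtain
$$
\mathbb E_w\|g\|^k\le C_k(1+\Xi_n)^k\qquad\text{for every }k.
$$
On the event $\Omega_n>1/2$, which has exponentially small probability, we use $\|g\|\le C\sqrt n$. Hence every moment of $\mathbb E_w\|g\|^k$ is bounded in $n$.

Finally,
$$
|\xi_n(g)|\le\Xi_n\|g\|,\qquad \bigl|\|g\|_n^2-\|g\|^2\bigr|\le\Omega_n\|g\|^2,
$$
and $\Omega_n$ is bounded and tends to $0$ in probability. This proves (4.3) and completes the proof of the Main Theorem. ∎
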